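\documentclass{article}
\usepackage{times,natbib,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\Pop}{Pop}
\DeclareMathOperator{\ord}{ord}

\title{Characterization of Population Models by\\ Conditional Independence with Hidden Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional independence (CI) statements ignore how values are labeled, and they pass from independent individuals to the population that they form. This paper shows that, apart from a computability condition, these are the only limits on what finitely many CI statements can say. We allow hidden variables of unrestricted size and count functional dependence as a case of CI. For finite-valued variables, a class of joint distributions is defined by finitely many CI statements if and only if it is closed under relabeling and forming populations and is, up to relabeling, a computably enumerable union of rational semialgebraic sets. For variables in standard Borel spaces, the same holds with countable populations and effectively analytic ($\Sigma^1_1$) sets. In particular, CI characterizes every finite model with algebraic probabilities, and every Gaussian with computable parameters, up to labels and the number of independent copies. We also determine which functions of a finite distribution have a single-letter entropy formula when no cardinality bounds are required.
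\end{abstract}

\section{Introduction}

Suppose that $n$ attributes are recorded for each member of a population, and that the members are independent. The attributes might be the locations of a bird on $n$ successive days. A modeler often describes such data by conditional independence (CI) assumptions that involve both the attributes and some hidden variables. Assumptions of this kind are regarded as qualitative. They mention no parameter, no family of distributions, and not even a state space. How much can they say about the distribution?

Collective Graphical Models (CGMs) suggest that they say little. A CGM is the distribution of the count tables of a population drawn from a discrete graphical model \citep{sheldon2011}. \citet{liu2014} showed that the junction-tree independences of the individual model hold for the counts and also for their Gaussian limit, the GCGM. One list of statements thus fits three very different distributions. Part of this ambiguity is unavoidable. No CI statement can detect a relabeling of values, and a statement that holds for each individual also holds for the full population record.

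Earlier work shows that non-graphical lists can be much more restrictive. \citet{matus1999} and \citet{dougherty2006} found configurations that force a group structure on the values. \citet{li2023a} and \citet{kuhne2022} used such configurations to prove that CI implication is undecidable. \citet{boege2021} encoded polynomial systems in CI constraints on variables that are assumed to be Gaussian. Further expressive power has been obtained by enlarging the language with a binary variable \citep{li2022}, with negation and alternating quantifiers \citep{li2023b}, or with first-order logic over a given finite structure \citep{durand2018,hannula2020}. The classical characterizations of distributions by independence also use extra structure, since they concern specified statistics such as sums \citep{kagan1973}. These results do not identify the models that CI defines by itself.

This paper identifies them. Doing so raises three questions. First, can CI force a multiplication on unlabeled values, in addition to a group law? Second, since the size of the population cannot be fixed, can CI force every solution to split into individuals of a known form? Third, what can then be required of each individual? We show that a finite list of statements forces the values into a commutative ring, that the factors of this ring can be made to act as independent individuals, and that any effective condition can be imposed on each of them. It follows that a class is definable by CI with hidden variables exactly when it is effective and closed under relabeling and forming populations (Theorem~\ref{main}). This holds for finite-valued variables and for variables in standard Borel spaces, with a notion of effectiveness suited to each. Statements may involve overlapping sets of variables; Corollary~\ref{disjoint} gives the answer for disjoint sets.

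The theorem does for CI what the embedding theorem of \citet{higman1961} does for groups: it replaces an undecidability result by an exact description of what can be expressed. It also has a consequence outside population modeling. Every superadditive function of a finite distribution that can be effectively approximated from below, and that vanishes on constants, is a supremum of entropy differences under finitely many CI constraints.

\section{Problem Statement and Notation}

We treat two settings together. In the \emph{finite setting}, every random variable takes finitely many values. In the \emph{general setting}, variables take values in standard Borel spaces. Equalities between variables hold almost surely. Write $X\preceq Y$ if $X$ is a measurable function of $Y$, and $X\equiv Y$ if each is a function of the other. Two vectors $(X_1,\dots,X_n)$ and $(X'_1,\dots,X'_n)$ are \emph{equivalent} if they can be coupled so that $X_v\equiv X'_v$ for every $v$. A \emph{class} is a collection of laws of such vectors that is closed under equivalence. The number $n$ is fixed.

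\paragraph{Systems.}
A \emph{system} is a finite list of statements $X_A\indep X_B\mid X_C$ about variables $X_1,\dots,X_m$, where $m\ge n$. The variables after the first $n$ are \emph{hidden}. No state spaces are prescribed. The sets $A,B,C$ may overlap, so a system can state $X\preceq Y$ as $X\indep X\mid Y$. It can also state that a variable is constant, or that several variables are mutually independent. The system \emph{defines} the class of laws of $(X_1,\dots,X_n)$ in its solutions, and such a class is \emph{definable}.

\paragraph{Populations.}
Let $X^i=(X^i_1,\dots,X^i_n)$, $i\in I$, be independent vectors. The set $I$ is finite in the finite setting and at most countable in the general setting. The \emph{population} formed by these individuals is the vector with components $X_v=(X_v^i:i\in I)$. The empty population is a vector of constants. Let $\Pop(\K)$ be the class of laws equivalent to a population whose individuals have laws in $\K$. The individuals need not be identically distributed.

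\paragraph{Effective Classes.}
There are only countably many systems, so definable classes must have finite descriptions. In the finite setting, a law is a point in the probability simplex on $[L]^n$ for some $L$, where $[L]=\{1,\dots,L\}$. A subset of this simplex is \emph{semialgebraic} if it is given by a Boolean combination of polynomial inequalities with integer coefficients.

In the general setting, every variable is equivalent to one with values in $\{0,1\}^{\N}$. For $k\in\N$ and $j\in\N^n$, let $E_{k,j}$ be the event that, for each $v$, the first $k$ digits of $X_v$ are the $k$ lowest binary digits of $j_v$. A relation $Q\subseteq\N^{n+2}$ is a \emph{code} of the law of $X$ if
\begin{equation}\label{code}
\Pr(E_{k,j})=\sum_{l:\,(k,j,l)\in Q}2^{-l-1}\qquad\text{for all }k,j.
\end{equation}
A set of relations $Q$ is $\Sigma^1_1$ if there is a first-order sentence such that $Q$ is in the set exactly when some further relations on $\N$ make the sentence true in $(\N,+,\times,Q,\dots)$. Every arithmetical set is $\Sigma^1_1$.

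\begin{definition}
In the finite setting, a class is \emph{effective} if it consists of the laws equivalent to a point of $\bigcup_jS_j$, where an algorithm lists integers $L_j$ and semialgebraic subsets $S_j$ of the simplex on $[L_j]^n$. In the general setting, a class is \emph{effective} if it consists of the laws equivalent to one with a code in a fixed $\Sigma^1_1$ set.
\end{definition}

\begin{proposition}\label{necessary}
In either setting:
\begin{itemize}
\item[(i)] A CI statement holds for a population if and only if it holds for every individual.
\item[(ii)] Every definable class $\K$ is effective and satisfies $\Pop(\K)=\K$.
\end{itemize}
\end{proposition}
\begin{proof}
The conditional law of a population given $X_C$ is the product of the conditional laws of $X^i$ given $X^i_C$. This gives (i). Applying (i) to solutions, including their hidden variables, gives $\Pop(\K)=\K$.

In the finite setting, the solutions with values in $[L]$ form an algebraic subset of a simplex. Its projection is semialgebraic and can be computed from $L$, by the Tarski--Seidenberg theorem. In the general setting, let $\mathcal F_k$ be generated by the first $k$ digits of the variables in $C$. By martingale convergence, $X_A\indep X_B\mid X_C$ holds exactly when
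\[
\E\,\big|\Pr(\alpha\cap\beta\mid\mathcal F_k)-\Pr(\alpha\mid\mathcal F_k)\Pr(\beta\mid\mathcal F_k)\big|\longrightarrow0
\]
for all cylinder events $\alpha$ of $X_A$ and $\beta$ of $X_B$. This is an arithmetical condition on a code of the full law. Being a code, and being a code of its observed marginal, are also arithmetical. Quantifying existentially over the full code gives a $\Sigma^1_1$ set.
\end{proof}

\section{Characterizing Populations by Conditional Independence}

Our main result is that the conditions in Proposition~\ref{necessary} are sufficient.

\begin{theorem}\label{main}
In both the finite and the general setting:
\begin{itemize}
\item[(i)] If $\K$ is effective, then $\Pop(\K)$ is defined by a finite list of CI statements with hidden variables.
\item[(ii)] A class $\K$ is definable if and only if it is effective and $\Pop(\K)=\K$.
\end{itemize}
\end{theorem}

The proof passes through three richer languages, which we call \emph{programs}. A program is like a system, except that its variables take values in a common algebraic structure and that more kinds of constraints are allowed. The structure is chosen as part of the solution, and it must be finite in the finite setting. A program defines the class of laws equivalent to that of $(X_1,\dots,X_n)$ in some solution.

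\begin{proof}[Proof of Theorem~\ref{main}]
An effective class $\K$ is defined by an individual program (Proposition~\ref{individual}). Then $\Pop(\K)$ is defined by a ring program (Proposition~\ref{population}), hence by a group program (Proposition~\ref{ring}), and hence by a system (Proposition~\ref{group}). This proves (i). Part (ii) follows from (i) and Proposition~\ref{necessary}.
\end{proof}

\subsection{Addition}

All groups below have the form $G=\F_2^I$ with $I$ at most countable. By Pontryagin duality, these are the compact metrizable abelian groups in which $a+a=0$. A variable is \emph{uniform} if its law is the Haar probability measure. We will often use the fact that a closed set of full measure is the whole group. Write $X\doteq Y$ if $X+Y$ is constant.

We start from the Fano configuration. For finite variables the next result is known \citep{matus1999,dougherty2006,li2023a}. Appendix~\ref{app-masks} gives a proof for both settings.

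\begin{proposition}\label{masks}
Let $M_u$ be variables indexed by the nonzero $u\in\F_2^3$. Suppose that $M_u,M_v,M_w$ are independent for every basis $u,v,w$, and that $M_{u+v}\preceq(M_u,M_v)$ for $u\ne v$. Then the $M_u$ can be relabeled as uniform elements of one group $G$ so that $M_{u+v}=M_u+M_v$.
\end{proposition}

\begin{definition}
A \emph{group program} has variables with values in a group $G$. Its constraints are CI statements, statements that a variable is uniform, and relations $X+Y\doteq Z$.
\end{definition}

With extra hidden variables, a group program can name any sum up to an additive constant. It can therefore use sums in CI statements and on both sides of $\doteq$.

\begin{proposition}\label{group}
A class defined by a group program is definable.
\end{proposition}
\begin{proof}
Keep the variables and CI statements of the program. Add \emph{masks} $M_u$ as in Proposition~\ref{masks}, and require the tuple of masks to be independent of the tuple of program variables. For each program variable $X$, add \emph{tags} $T^X_u$. For distinct nonzero $u,v$, require that each of $X,M_u,T^X_u$ is a function of the other two, and that
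\[
T^X_u\indep X,\qquad T^X_{u+v}\preceq(T^X_u,M_v).
\]
Replace ``$X$ is uniform'' by $T^X_u\indep M_u$, and replace $X+Y\doteq Z$ by $T^Z_{u+v}\preceq(T^X_u,T^Y_v)$. A solution of the program gives a solution of this system with $T^X_u=X+M_u$.

Conversely, take a solution of the system and label the masks by $G$. Write $T^X_u=h_u(X,M_u)$ and $T^X_{u+v}=\phi_{uv}(T^X_u,M_v)$. For almost every $x$, each $h_u(x,\cdot)$ is an isomorphism, modulo null sets, from $G$ to the probability space of $T^X_u$. Moreover,
\[
h_{u+v}(x,a+b)=\phi_{uv}(h_u(x,a),b)\quad\text{for almost every }(a,b).
\]
Fix one such $x$ and relabel the tags so that every $h_u(x,\cdot)$ is the identity. Then $\phi_{uv}(a,b)=a+b$ almost everywhere. Since $(T^X_u,M_v)$ is uniform on $G^2$, we get $T^X_{u+v}=T^X_u+M_v$.

Thus $\tilde X=T^X_u+M_u$ does not depend on $u$. It is a function of $(X,M_u)$ and also of $(X,M_v)$, so by independence it is a function of $X$. Also $X\preceq(\tilde X,M_u)$, with $M_u$ independent of $X$, so $X\equiv\tilde X$.

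If $\tilde X+M_u\indep M_u$, then every nontrivial character has mean zero at $\tilde X$, so $\tilde X$ is uniform. If $T^Z_{u+v}\preceq(T^X_u,T^Y_v)$, then $\tilde X+\tilde Y+\tilde Z$, which is the sum of these three tags, is a function of $(T^X_u,T^Y_v)$. That pair is independent of the program variables, so the sum is constant. The variables $\tilde X$ therefore solve the program.
\end{proof}

\subsection{Multiplication}

A CI statement can say that one variable is some function of two others. It cannot directly say that the same function is used in two places. The next proposition obtains this from the distributive law, up to linear error terms. Its proof is in Appendix~\ref{app-products}.

\begin{proposition}\label{products}
Take finitely many $G$-valued variables, together with independent uniform variables $B_1,B_2,B_3$ that are jointly independent of them. Let $\Lambda$ be the $\F_2$-space of formal sums of all these variables, and let $X_u$ be the value of $u\in\Lambda$. Suppose that $(u,v)\mapsto P_{uv}$ is a symmetric bi-additive map from $\Lambda^2$ to $G$-valued variables, and that $P_{uv}\preceq(X_u,X_v)$ for all $u,v$. Then there are a continuous symmetric bi-additive operation $*$ on $G$ and continuous endomorphisms $\alpha_u$ of $G$ such that
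\begin{equation}\label{biaffine}
P_{uv}\doteq X_u*X_v+\alpha_u(X_v)+\alpha_v(X_u)\qquad\text{for all }u,v\in\Lambda.
\end{equation}
\end{proposition}

A group program can impose these hypotheses. It needs one new variable for each unordered pair of basis elements, and the other $P_{uv}$ are sums of these.

The error terms are a real obstacle, because they permit purely linear solutions in which $*$ is zero. We remove these solutions by using squares. When $u=v$, the two error terms in \eqref{biaffine} cancel. If we require squares to account for a uniform variable, the operation $*$ can no longer degenerate.

\begin{definition}
A ring $R$ is \emph{admissible} if it is compact, metrizable, commutative and unital, satisfies $1+1=0$, and contains an element $\tau$ such that $R=\{a^2+\tau b^2:a,b\in R\}$. The zero ring is allowed. A \emph{ring program} has variables with values in an admissible ring. Its constraints are CI statements, statements that a variable is uniform, and polynomial equations with coefficients in $\F_2$.
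\end{definition}

Finite fields of characteristic two are admissible with $\tau=0$. The power series ring $\F_2[[t]]$ is admissible with $\tau=t$. Countable products of admissible rings are admissible.

\begin{proposition}\label{ring}
A class defined by a ring program is defined by a group program.
\end{proposition}
\begin{proof}
By naming subterms, assume that each equation is $X=1$, $X+Y=Z$ or $XY=Z$. Add a constant variable $\tau$ and a uniform variable $U'$, and call the variables present so far \emph{primary}. Add a uniform $U$ that is independent of the tuple of primary variables. For each primary $X$, add a variable $Z_X$ and the two equations $XU=Z_X$ and $UX=Z_X$. Add variables $V,V',W$, and then a uniform $B$ that is independent of all the preceding variables jointly. For each equation $XY=Z$, add one more variable $Y'$.

Impose the hypotheses of Proposition~\ref{products} on this list. Keep the CI and uniformity constraints, and replace the equations as follows:
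\begin{align*}
X=1&\quad\text{by}\quad P_{XB}\doteq B,\\
X+Y=Z&\quad\text{by}\quad P_{XB}+P_{YB}\doteq P_{ZB},\\
XY=Z&\quad\text{by}\quad Y'\doteq P_{YB}\ \text{ and }\ P_{XY'}\doteq P_{ZB}.
\end{align*}
Finally, require
\begin{equation}\label{squares}
W\doteq P_{V'V'},\qquad U\doteq P_{VV}+P_{\tau W}.
\end{equation}
A solution of the ring program extends to a solution of this group program. Take $P_{uv}=X_uX_v$, $Y'=YB$ and $W=V'^2$, and choose $V,V'$ measurably so that $U=V^2+\tau V'^2$. Such a choice exists because a continuous surjection between compact metric spaces has a Borel section.

Conversely, take a solution of the group program. To each variable $X$ attach the random endomorphism
\[
\hat X(b)=X*b+\alpha_X(b).
\]
Condition on all the variables introduced before $B$. By \eqref{biaffine}, the replaced equations become identities between continuous affine functions of $B$. Comparing their linear parts gives, respectively,
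\begin{equation}\label{hats}
\hat X=\mathrm{id},\qquad \hat X+\hat Y=\hat Z,\qquad \hat X\hat Y=\hat Z.
\end{equation}

\emph{The operation $*$ is associative.} For primary $X$ we have $\hat X\hat U=\hat U\hat X$. Since $U$ is uniform and independent of $X$, continuity gives this for every value of $U$. Comparing the values $b$ and $0$ shows that, almost surely,
\begin{equation}\label{commute}
\hat X(b*c)=b*\hat X(c)\qquad\text{for all }b,c\in G.
\end{equation}
Now take $X=U'$ and compare its values $a$ and $0$. This gives $a*(b*c)=b*(a*c)$. Since $*$ is commutative, it is associative.

\emph{The ring $G$ has an identity.} The variable $\tau$ is constant, so \eqref{biaffine}, \eqref{squares} and \eqref{commute} give
\begin{equation}\label{generate}
U\doteq V*V+\hat\tau(V'*V')=V*V+V'*\hat\tau(V').
\end{equation}
Thus the closed subgroup generated by products has a coset of full measure, and it equals $G$. For each open subgroup $H$, the set $\{a\in H:a*G\subseteq H\}$ is an ideal, and it is open by compactness. So $G$ is the inverse limit of its finite quotients $\bar G$ by open ideals. Each $\bar G$ is additively generated by products. Nakayama's lemma, applied after adjoining an identity, gives $e\in\bar G$ with $(1-e)\bar G=0$. These identity elements are compatible, so they define an identity of $G$.

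\emph{The equations hold.} For primary $X$, put $\tilde X=\hat X(1)=X+\alpha_X(1)$. This is a translate of $X$ by a constant, so the CI and uniformity constraints are unaffected. By \eqref{commute}, $\hat X$ is multiplication by $\tilde X$. Hence \eqref{hats} gives the original equations. By \eqref{generate}, the closed subgroup $\{a^2+\tilde\tau b^2\}$ has a coset of full measure, so the ring is admissible.
\end{proof}

\subsection{Splitting a Solution into Individuals}

Equations can force a ring to be a product of simple pieces, and they then hold in each piece. \citet{mckenzie1975} used a principle of this kind in universal algebra to simulate first-order sentences by identities, up to direct products. We need in addition that the probability measure factors over the pieces.

\begin{definition}
An \emph{individual program} is a ring program with a restricted ring. In the finite setting, the ring may be any finite field of characteristic two. In the general setting, it is $\F_2[[t]]$, and equations may use the constant $t$.
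\end{definition}

\begin{proposition}\label{population}
If an individual program defines $\K$, then a ring program defines $\Pop(\K)$.
\end{proposition}
\begin{proof}
Let $\bX$ be the tuple of all variables of the individual program. Keep its constraints, but let the ring $R$ be any admissible ring. Add a uniform variable $U$ and variables $S,V,V'$.

In the finite setting, require $S=UV$ and $SU=U$. Then each $a\in R$ is a multiple of $a^2$, so $R$ has no nonzero nilpotents. It is therefore a product of finite fields, indexed by a set $I$. The variable $S$ is the indicator of the set of coordinates at which $U$ is nonzero.

In the general setting, make $t$ a constant variable and require
\[
(1+tU)V=1,\qquad U=S+tV',\qquad S^2=S,\qquad U\preceq tU.
\]
By compactness, these equations are solvable for every value of $U$. The first puts $t$ in the Jacobson radical of every finite quotient, where it is nilpotent. So $t^kR$ shrinks to $\{0\}$. The last constraint says that multiplication by $t$ is injective. Let $R_0$ be the closed subring of idempotents. Since $R=R_0+tR$, every element is a series $\sum_kb_kt^k$ with $b_k\in R_0$. The series is unique, because an idempotent in $tR$ is zero and $t$ can be cancelled. Hence $R\cong R_0[[t]]$. A compact Boolean ring is a product of copies of $\F_2$ \citep{kaplansky1947}, so $R\cong\F_2[[t]]^I$ with $I$ at most countable. The variable $S$ is the constant term of $U$, so it indicates a uniformly random subset of $I$.

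In both settings, we now require
\begin{equation}\label{split}
S\indep\bX,\qquad S\bX\indep(1+S)\bX\mid S.
\end{equation}
For disjoint finite $J,J'\subseteq I$, there is positive probability that $S$ contains $J$ and misses $J'$. So the coordinates of $\bX$ in $J$ are independent of those in $J'$. It follows that the vectors $\bX^i$, $i\in I$, are mutually independent. Equations and uniformity pass to each coordinate, and CI statements do so by Proposition~\ref{necessary}(i). Thus $\bX$ is a population of solutions of the individual program.

Conversely, any such population satisfies the original constraints over the product of its rings. Taking $U$ independent of it, we can satisfy all the added constraints. The empty population corresponds to the zero ring.
\end{proof}

\section{Prescribing the Individual Model}

It remains to show that individual programs define all effective classes. Their ring $R$ is an integral domain, and this makes logical connectives available.

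\subsection{Formulas, Tables and Probabilities}

A condition is \emph{expressible} if it holds exactly when further hidden variables can be added to satisfy some individual program. Finitely many expressible conditions can be imposed together, by taking their hidden variables conditionally independent given the original ones.

A \emph{formula} is a Boolean combination of polynomial equations and, in the general setting, divisibility relations. In the finite setting, put $D=R$ and call a uniform variable an \emph{address}. In the general setting, put $D=\{t^k:k\in\N\}$ and call $K$ an address if $\Pr(K=t^k)=2^{-k-1}$. In that setting we identify $D$ with $\N$, so that the successor map is multiplication by $t$. In both settings an address takes every value in $D$ with positive probability.

\begin{proposition}\label{express}
The following conditions are expressible.
\begin{itemize}
\item[(i)] A variable is the indicator of a given formula. In particular, a formula can be required to hold almost surely.
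\item[(ii)] A variable is an address; a variable takes values in $D$.
\item[(iii)] Given $D^r$-valued $Z_1,\dots,Z_m$, there is one function $h:D^r\to R$ with $Y_j=h(Z_j)$ for all $j$.
\item[(iv)] $\Pr(E_0\mid Z)=\Pr(E_1\mid Z)$, where $Z$ is a tuple of variables and the events $E_0,E_1$ are given by formulas.
\end{itemize}
\end{proposition}
\begin{proof}
(i) We have $X\ne0$ almost surely exactly when $U\preceq(X,XU)$ for a uniform $U$ independent of $X$. The indicator $e$ of $X=0$ is then determined by $e^2=e$, $eX=0$ and $X+e\ne0$. Boolean operations on indicators are polynomials. In $\F_2[[t]]$, the element $X$ divides $Y$ when $Y=WX$ for some $W$. It fails to divide $Y$ when $Y\ne0$ and $X=tWY$ for some $W$. So one hidden variable $W$ determines the indicator of divisibility.

(ii) Only the general setting needs proof. Let $\ord$ be the order of vanishing of a power series. Orders can be compared through divisibility. Require independent variables $K,K'$ each to have the same order as some uniform variable, so that their orders have the required law. Require also
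\[
\ord K=0\ \Rightarrow\ K=1,\qquad \ord K=\ord(tK')\ \Rightarrow\ K=tK',
\]
and the same with $K,K'$ exchanged. Induction on the order gives $K=t^{\ord K}$. Two independent addresses satisfy these conditions. Next, $Y\in D$ holds exactly when $Y\ne0$ and $(\ord Y=\ord K\Rightarrow Y=K)$ for an address $K$ independent of $Y$.

(iii) Take a tuple $K$ of $r$ independent addresses, independent of all the $(Z_j,Y_j)$, and a variable $Y\preceq K$. Then $Y=h(K)$ for some $h$. Require $K=Z_j\Rightarrow Y=Y_j$ for each $j$. Given $(Z_j,Y_j)$, the premise has positive probability, so this is equivalent to $Y_j=h(Z_j)$.

(iv) Let $J$ be the indicator that a new independent address equals the ring element $1$. Let $Y$ be the indicator of $E_J$, and require $Y\indep J\mid Z$.
\end{proof}

The device in (iv) is familiar from probabilistic team semantics \citep{durand2018}.

By (iii), a program may use symbols for unknown functions on $D$, and hence for unknown relations. By (ii), it may require a function to be $D$-valued. A universal sentence about these symbols is imposed by evaluating its quantifier-free part at independent addresses. After introducing Skolem functions, \emph{we can require a structure on $D$ to satisfy any given first-order sentence}. In the general setting the sentence may use $+$ and $\times$ on $\N$, since their recursion equations determine them from zero and successor.

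\subsection{Defining an Effective Class}

We use the theorem of \citet{fagin1974}: an isomorphism-closed class of finite relational structures that can be recognized in nondeterministic polynomial time consists exactly of the structures that can be expanded, by further relations, to models of one first-order sentence.

\begin{proposition}\label{individual}
In either setting, every effective class is defined by an individual program.
\end{proposition}
\begin{proof}
\emph{General setting.} Identify $\{0,1\}^\N$ with $\F_2[[t]]$ through coefficients. Introduce a relation $Q$ on $D$, and impose the sentence that defines the given $\Sigma^1_1$ set. Introduce $c:D\to R$ with
\[
c(2j)=t\,c(j),\qquad c(2j+1)=1+t\,c(j).
\]
The coefficients of $c(j)$ are then the binary digits of $j$. Take independent addresses $K,K',J_1,\dots,J_n$ that are jointly independent of $(X_1,\dots,X_n)$. Require the events
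\[
\{K\text{ divides }X_v+c(J_v)\text{ for all }v\}\quad\text{and}\quad\{(K,J,K')\in Q\}
\]
to have the same conditional probability given $(K,J)$. This is exactly \eqref{code}. So the solutions are the laws with a code in the given set.

\emph{Finite setting.} We first replace polynomials by finite combinatorial data. A \emph{test} consists of a finite set $\Xi$, a map $\pi=(\pi_v):\Xi\to[L]^n$, and a finite list of pairs $(E_k,E'_k)$ of subsets of $\Xi^2$. It \emph{accepts} a law $p$ if $p$ is the image under $\pi$ of a law $q$ on $\Xi$ with
\[
(q\otimes q)(E_k)=(q\otimes q)(E'_k)\qquad\text{for all }k.
\]
Such equations can state that two events in $\Xi$ have equal probability or are independent.

We claim that an algorithm can list tests that accept exactly the points of $\bigcup_jS_j$. An inequality $g>0$ holds exactly when $kg-1\ge0$ for some positive integer $k$. So we may assume that each $S_j$ is given by inequalities $h_1\ge0,\dots,h_s\ge0$ with integer coefficients. Using $\sum_xp(x)=1$, make the $h_i$ homogeneous of a common degree $d\ge1$. Write $h_i=h_i^+-h_i^-$, where both parts have coefficients in $\{0,\dots,m\}$ and $m\ge1$. Put
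\[
\Xi=([L]^n)^d\times[m]\times\{0,1\}^s,
\]
and let $\pi$ be the first of the $d$ components. The test requires these $d$ components to be i.i.d., and the component in $[m]$ to be uniform and independent of them.

Each monomial of degree $d$ is the probability of an ordered sample; fix one such sample for each monomial. Let $A_i^\pm$ be the event that one of the fixed samples occurs and that the component in $[m]$ is at most the coefficient of its monomial in $h_i^\pm$. Then $q(A_i^\pm)=h_i^\pm(p)/m$. Writing $b_i$ for the $i$th bit, the test also requires $q(A_i^+\cap\{b_i=1\})=q(A_i^-)$. Suitable bits exist exactly when every $h_i(p)\ge0$. This proves the claim.

A test can be encoded on any sufficiently large finite universe. Use a unary relation for $\Xi$, binary relations for the graphs of the $\pi_v$, and ternary relations $E(k,\cdot,\cdot)$ and $E'(k,\cdot,\cdot)$ that are empty for unused $k$. Consider the structures of size $r$ that are isomorphic to the encoding of a test listed within $r$ steps. They can be recognized in nondeterministic polynomial time. Let $\psi$ be the sentence given by Fagin's theorem, and impose it on $D$.

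Take independent variables $W,W',K$, where $K$ is an address. Require $W\in\Xi$ and $X_v=\pi_v(W)$, together with
\begin{align*}
\Pr(W=K\mid K)&=\Pr(W'=K\mid K),\\
\Pr(E(K,W,W')\mid K)&=\Pr(E'(K,W,W')\mid K).
\end{align*}
These say that $W$ and $W'$ have a common law $q$ that satisfies the encoded test. So the law of $X$ in any solution is equivalent to an accepted law. Conversely, every listed test is encoded on all sufficiently large fields of characteristic two, so every accepted law occurs.
\end{proof}

\section{Applications}

\paragraph{Single Models.}
We first return to populations of identically distributed individuals. Write $\Pop(p)$ when the class of individuals consists of the laws equivalent to $p$.

\begin{corollary}\label{single}
\leavevmode
\begin{itemize}
\item[(i)] In the finite setting, $\Pop(p)$ is definable if and only if all probabilities in $p$ are algebraic.
\item[(ii)] In the general setting, $\Pop(p)$ is definable for every joint law $p$ of $n$ Euclidean random vectors whose distribution function at rational points is arithmetically definable. This includes every Gaussian with computable mean and covariance.
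\end{itemize}
\end{corollary}
\begin{proof}
(i) An algebraic point is a semialgebraic set, so Theorem~\ref{main} applies. Conversely, $\Pop(p)$ meets each simplex in a countable set, and a countable semialgebraic set consists of algebraic points.

(ii) Enumerate the rationals as $r_k$ and encode a real coordinate $x$ by the indicators of $x\le r_k$. The codes of the resulting law form an arithmetical set. For a Gaussian with computable parameters, the distribution function is a limit of computable expectations of piecewise linear functions, so it is arithmetical.
\end{proof}

Part (ii) covers the GCGM with computable parameters, and it covers transcendental correlations such as $1/\pi$. The hidden variables used here are not Gaussian. Theorem~\ref{main} also applies to the family of all CGMs on a fixed junction tree, because their probabilities are rational functions of the potentials.

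At the other extreme, fix a computably enumerable set of rationals in $(0,1/2]$. A nonconstant binary variable cannot be a population with two nonconstant members. So there is a system that admits such a variable exactly when its smaller probability belongs to that set. Membership in one fixed CI model can therefore be undecidable, even with a single binary observed variable.

\paragraph{Disjoint Statements.}
In graphical modeling, the sets $A,B,C$ are usually required to be disjoint \citep{studeny2005}. This adds exactly one closure property. Say that $X$ arises from $Z$ by \emph{adding private noise} if $Z_v\preceq X_v$ and $X_v\indep(X_w:w\ne v)\mid Z_v$ for each $v$.

\begin{corollary}\label{disjoint}
In either setting, a class is defined by a system of statements with pairwise disjoint $A,B,C$ if and only if it is effective and closed under forming populations and adding private noise.
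\end{corollary}

The proof is in Appendix~\ref{app-disjoint}.

\paragraph{Single-Letter Formulas.}
Information theorists seek to express capacities by optimizing entropies over finitely many auxiliary variables subject to Markov conditions. \citet{korner1987} raised the problem of delimiting such formulas. \citet{li2023b} expressed general capacity regions by formulas with alternating quantifiers over random variables. For real-valued quantities, Theorem~\ref{main} determines what a single supremum can do.

Let $f$ be a real function of finite laws that is invariant under equivalence and zero on constants. A \emph{single-letter formula} for $f$ consists of a system and a rational linear combination $\ell$ of joint entropies, such that $f(X)$ is the supremum of $\ell$ over the finite solutions that extend $X$. Logarithms have base two.

\begin{corollary}\label{letter}
Such a function $f$ has a single-letter formula if and only if it is superadditive over independent individuals and the classes $\{f>r\}$ are effective, uniformly in the rational number $r$. One can always take $\ell=H(U)-H(V)$ for two hidden variables $U,V$.
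\end{corollary}
\begin{proof}
Entropies add over populations of solutions, which gives superadditivity. Entropy is a computable continuous function, so in each simplex the set $\{\ell>r\}$ is an enumerable union of rational boxes. Intersecting with the solutions and projecting gives effectiveness.

Conversely, let $\K$ be the class of laws of $(X,U,V)$ with the following properties: the three parts are independent, $U$ and $V$ are uniform on sets of sizes $a$ and $b$, and $\log(a/b)<r<f(X)$ for some rational $r$. This class is effective, so a system defines $\Pop(\K)$. In any solution,
\[
H(U)-H(V)=\sum_i\log(a_i/b_i)\le\sum_if(X^i)\le f(X).
\]
Populations with one member come arbitrarily close to $f(X)$.
\end{proof}

One example is the zero-error capacity of the channel from $X_1$ to $X_2$ \citep{shannon1956}. It is superadditive and depends only on the support of the law, and it exceeds $r$ exactly when some finite zero-error code has rate above $r$. So one single-letter formula gives it for all finite channels. The corollary provides no cardinality bounds, and it does not show that this capacity is computable.

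\section{Concluding Remarks}

This paper has determined the classes of distributions that finitely many CI statements with hidden variables can define, for finite-valued variables and for variables in standard Borel spaces. They are the effective classes that are closed under relabeling and forming populations. Given any effective family of individual models, one list of statements makes every solution a population of such individuals.

The construction uses large hidden variables with deterministic relations among them, and its statements do not come from a graph. We have not determined the definable classes when the full joint distribution, including the hidden variables, must be strictly positive.

\appendix

\section{Proof of Proposition~\ref{masks}}\label{app-masks}

\emph{A common value space.} Let $\mu_u$ be the law of $M_u$, and write $M_{u+v}=f_{uv}(M_u,M_v)$. For an outcome $(o_u)$ of the masks and a subspace $H\subseteq\F_2^3$, let $\Pr_H$ be the conditional law given $M_s=o_s$ for all nonzero $s\in H$. For almost every outcome, each $\Pr_H$ has two properties. It satisfies all the identities $M_{u+v}=f_{uv}(M_u,M_v)$. It also leaves unchanged the joint law of any masks whose indices are linearly independent modulo $H$. Fix such an outcome.

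For $H=\langle u+v\rangle$, the masks $M_u$ and $M_v$ determine each other under $\Pr_H$. So $\iota_{uv}=f_{v,u+v}(\cdot,o_{u+v})$ is an isomorphism from $\mu_v$ to $\mu_u$, modulo null sets, with inverse $\iota_{vu}$. If $u,v,w$ is a basis, taking $H=\langle u+v,v+w\rangle$ gives $\iota_{uv}\iota_{vw}=\iota_{uw}$. If $w=u+v$, the same identity follows by factoring all three maps through an index outside $\langle u,v\rangle$. We can therefore identify all value spaces with one space $(\Omega,\mu)$ so that every $\iota_{uv}$ is the identity.

\emph{A common operation.} Let $u,v,w$ be a basis and take $H=\langle v+w\rangle$. Under $\Pr_H$ we have $M_v=M_w$ and $M_{u+v}=M_{u+w}$, while $(M_u,M_v)$ has law $\mu^2$. Hence $f_{uv}=f_{uw}$ almost everywhere, and likewise $f_{vu}=f_{wu}$. These moves connect all ordered pairs of distinct indices. So all the $f_{uv}$ agree with one operation, written $+$. The identities among the masks show that, almost everywhere, it is commutative and associative and satisfies $(a+b)+b=a$. The map $(a,b)\mapsto(a,a+b)$ preserves $\mu^2$.

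\emph{Characters.} For real $f\in L^2(\mu)$, define
\[
(C_fg)(a)=\int f(a+b)g(b)\,d\mu(b).
\]
This is a self-adjoint Hilbert--Schmidt operator. Substituting $a+b$ for $b$ gives $C_fg=C_gf$. The same substitution shows that $C_fC_h$ has kernel $(C_hf)(a+c)$ at $(a,c)$, so the operators commute. Their common kernel is zero: if $C_fg=0$ for every $f$, then $C_g=0$ and so $g=0$. Hence $L^2(\mu)$ has an orthonormal basis of joint eigenvectors.

For such an eigenvector $\chi$, every $C_\chi f=C_f\chi$ is a multiple of $\chi$. Since $C_\chi$ is self-adjoint, $\chi(a+b)=c\,\chi(a)\chi(b)$ for a constant $c$. Taking norms gives $c=\pm1$, and replacing $\chi$ by $c\chi$ makes $c=1$. Then $\chi(a)=\chi(a+b)\chi(b)=\chi(a)\chi(b)^2$, so $\chi$ takes the values $\pm1$.

The $\pm1$-valued functions with $\chi(a+b)=\chi(a)\chi(b)$ thus span a dense subspace of $L^2(\mu)$. They form a group of exponent two. Integrating over $b$ shows that each one other than $1$ has mean zero, so they are orthonormal and the group is countable. Choose an $\F_2$-basis $(\chi_i)_{i\in I}$ of this group, and relabel $M_u$ as $(\chi_i(M_u))_{i\in I}\in\{\pm1\}^I\cong\F_2^I$. By density, the new variable is equivalent to $M_u$. It is uniform because its nontrivial characters have mean zero, and the new labels are additive by construction. \qed

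\section{Proof of Proposition~\ref{products}}\label{app-products}

We use two standard facts about a measurable map from a compact metrizable group to $G$. Its translates vary continuously in measure. If each translate equals the map almost everywhere, then the map is almost everywhere constant.

Let $\Lambda_0\subseteq\Lambda$ be spanned by the variables other than $B_1,B_2,B_3$, so that $\Lambda/\Lambda_0\cong\F_2^3$. Call a tuple in $\Lambda$ \emph{free} if it is linearly independent modulo $\Lambda_0$. The values of a free tuple are independent and uniform.

\emph{Free pairs.} For a free pair, write $P_{uv}=f_{uv}(X_u,X_v)$, so that $f_{uv}(a,b)=f_{vu}(b,a)$ almost everywhere. For a free triple, bi-additivity gives
\begin{equation}\label{pexider}
f_{u,v+w}(a,b+c)=f_{uv}(a,b)+f_{uw}(a,c)\qquad\text{almost everywhere}.
\end{equation}
Fix any $e\in G$. Adding $e$ to $b$ or to $c$ has the same effect on the left side, so
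\[
f_{uv}(a,b+e)+f_{uv}(a,b)=f_{uw}(a,c+e)+f_{uw}(a,c).
\]
Both sides are therefore a function $g_{u,e}(a)$ of $a$ alone. This function does not depend on $v$, since any two free pairs $(u,v)$ and $(u,v')$ extend to free triples by a common $w$. It is additive in $e$.

Take the mixed second difference of $f_{uv}$ in the two possible orders. For every $d,e\in G$ this gives
\[
g_{u,e}(a+d)+g_{u,e}(a)=g_{v,d}(b+e)+g_{v,d}(b)\qquad\text{almost everywhere}.
\]
Both sides are constant. Denote the left side by $m_u(d,e)$, so that $m_u(d,e)=m_v(e,d)$. As a constant second difference, $m_u$ is bi-additive and jointly continuous. Going around a free triple shows that it is symmetric. Any two elements outside $\Lambda_0$ form free pairs with a common third, so $m_u$ does not depend on $u$. Write it as $d*e$.

The function $g_{u,e}(a)+a*e$ is invariant under translation of $a$, so it is a constant $\alpha_u(e)$. This constant is additive and continuous in $e$. Now $f_{uv}(a,b)+a*b+\alpha_u(b)+\alpha_v(a)$ is invariant under all translations of $G^2$, so it is constant. This proves \eqref{biaffine} for free pairs.

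\emph{All pairs.} Substituting into \eqref{pexider} gives $\alpha_{v+w}=\alpha_v+\alpha_w$ for every free pair $(v,w)$. For $x\in\Lambda_0$, define $\alpha_x=\alpha_{x+v}+\alpha_v$ with any $v\notin\Lambda_0$. The choice of $v$ does not matter. Indeed, for a free pair $(v,w)$ we have $\alpha_{x+v}+\alpha_{x+w}=\alpha_{v+w}=\alpha_v+\alpha_w$, and any two choices have a common free partner.

The map $u\mapsto\alpha_u$ is now additive on $\Lambda$. If none of $u,u',u+u'$ lies in $\Lambda_0$, the pair $(u,u')$ is free. If exactly one does, additivity is the definition. If all three do, then
\[
\alpha_{u+u'}=(\alpha_{u+u'+v}+\alpha_{u'+v})+(\alpha_{u'+v}+\alpha_v)=\alpha_u+\alpha_{u'}.
\]

Both sides of \eqref{biaffine} are therefore bi-additive in $(u,v)$. If $u\notin\Lambda_0$, every $v$ is a sum of two elements that each form a free pair with $u$, so \eqref{biaffine} holds for all $v$. Every $u$ is a sum of two elements outside $\Lambda_0$, so it holds for all $u$ as well. \qed

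\section{Proof of Corollary~\ref{disjoint}}\label{app-disjoint}

Private noise can be added to a solution by applying an independent random map to each observed variable. The old value can be recovered from the new one, and every statement with disjoint sets is preserved. Together with Proposition~\ref{necessary}, this proves necessity.

For sufficiency, Theorem~\ref{main} gives a system $\Phi$ that defines the class $\K$. A statement $X_A\indep X_B\mid X_C$ is equivalent to the relations $X_v\preceq X_C$ for $v\in(A\cap B)\setminus C$, together with the disjoint statement
\[
X_{A\setminus(B\cup C)}\indep X_{B\setminus(A\cup C)}\mid X_C.
\]
Rewrite $\Phi$ in this way. We remove the functional dependences by the standard double Markov argument.

Give every variable $X_v$ a hidden twin $X'_v$, and let $Y_v$ be the tuple of all variables other than these two. Require
\[
X_v\indep Y_v\mid X'_v,\qquad X'_v\indep Y_v\mid X_v.
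\]
Keep the disjoint statements of $\Phi$, and replace each $X_v\preceq X_C$ by $X_v\indep X'_v\mid X_C$. A solution of $\Phi$ solves the new system with $X'_v=X_v$.

Conversely, take a solution of the new system. Let $Z_v$ generate, modulo null sets, the intersection of the completed $\sigma$-fields of $X_v$ and $X'_v$. For bounded $h$,
\[
\E[h(Y_v)\mid X_v,X'_v]=\E[h(Y_v)\mid X_v]=\E[h(Y_v)\mid X'_v],
\]
so this expectation is a function of $Z_v$. Thus $(X_v,X'_v)\indep Y_v\mid Z_v$ for every $v$. Apply this to each $v\in C$ in turn. It shows that the variables with indices outside $C$ have the same conditional law given $X_C$ as given $Z_C$. Every disjoint statement of $\Phi$ therefore holds for $Z$. Likewise, $X_v\indep X'_v\mid X_C$ gives $Z_v\indep Z_v\mid Z_C$. So $Z$ solves $\Phi$, and $(X_1,\dots,X_n)$ arises from a member of $\K$ by adding private noise. Its law belongs to $\K$ by hypothesis. \qed

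\end{document}
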